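# A Duality Algorithm for Strongly Monotone Mixed Variational Inequalities without Multipliers or Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moudafi's duality algorithm for the inclusion $g\in Au+BT(B^*u)$, with $A$ strongly monotone, converges when the inclusion has a solution. We determine its behaviour without this assumption, in arbitrary Hilbert spaces and under the same upper bound on the step. We require each of $A$ and $T$ to be the subdifferential of a convex function plus a maximal monotone operator defined on a neighbourhood of the domain of that function, the latter operator being strongly monotone in the case of $A$. If the gap between the constraints is attained, the primal iterates converge strongly to the solution of the closest feasible variational inequality, whether or not a multiplier exists. Otherwise the iterates or their function values blow up. A linear example shows that the neighbourhood condition for $A$ cannot be dropped.

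**AMS subject classification:** Primary, 47J20, 47H05; Secondary, 49M29, 65K15.

**Keywords.** Variational inequalities, Uzawa algorithm, constraint qualification, gap vector, Dykstra's algorithm.

## 1 Introduction and preliminaries

In [13], A. Moudafi extended the duality method of Bermúdez and Moreno [6] to the inclusion

$$g\in Au+BT(B^*u).\tag{1.1}$$

Here and below, $V$ and $E$ are real Hilbert spaces, $g\in V$, and $B:E\to V$ is a nonzero bounded linear operator. The operators $A$ on $V$ and $T$ on $E$ are maximal monotone, and $A$ is $\alpha$-strongly monotone with $\alpha>0$.

Call $y$ a *multiplier* if $g-By\in Au$ and $y\in T(B^*u)$ for some $u$. Theorem 2.1 of [13] states that, for a constant step in $(0,2\alpha/\|B\|^2)$, the primal iterates converge strongly to the solution of (1.1) and the dual iterates converge weakly to a multiplier. Its proof starts from a solution, so solvability is an implicit hypothesis. Solvability, or a qualification condition implying it, is also assumed by Gabay [11], Tseng [16], Combettes, Dũng and Vũ [10, Theorem 3.7], and in the recent survey [9, Section 8.4.4].

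This hypothesis can fail even when the underlying variational inequality has a unique solution. For example, let $A$ be bounded and linear, let $T$ be the normal cone to $\{0\}$, and let $B$ have dense, nonclosed range. The only feasible point is $u=0$, yet (1.1) is solvable only for $g$ in the range of $B$. The constraints may also be incompatible.

The closest results that dispense with solvability are the following.

i) For $B=I$, $A=I+N_C$, $T=N_Q$ and unit step, the method is Dykstra's algorithm for two closed convex sets. Boyle and Dykstra [7] proved its convergence when $C\cap Q\neq\emptyset$. Bauschke and Borwein [2] proved that it converges if the distance between the sets is attained, and that the iterates tend to infinity in norm otherwise.

ii) Bauschke and Combettes [3] extended the feasible case to two convex functions, with no qualification condition. Their theorem for two monotone operators assumes solvability.

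iii) For general operators and constant steps, the theory of averaged maps [1, 15] describes the drift of the dual iterates. Moursi [14] studied the forward-backward method on inconsistent inclusions and the associated shifted, or normal, problem. That problem may again have no solution.

We prove the alternative of [2] for a class of problems that need not come from minimization:

**(H)** $A=\partial f+A_1$ and $T=\partial\phi+T_1$, where $f,\phi$ are proper, convex and lower semicontinuous, $A_1,T_1$ are maximal monotone, $A_1$ is $\alpha$-strongly monotone, and
$$\operatorname{dom}f\subset\operatorname{int}\operatorname{dom}A_1,\qquad \operatorname{dom}\phi\subset\operatorname{int}\operatorname{dom}T_1 .$$

Condition (H) concerns $A$ and $T$ separately and does not involve $B$ or $g$. It holds whenever $A$ is everywhere defined and $T=\partial\phi$, which is the usual setting of mixed variational inequalities. It also covers strongly convex minimization, with $A_1=\alpha I$ and $T_1=0$. The operators $A_1,T_1$ may be multivalued and need not be bounded on bounded sets.

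In this class there may be no multiplier from which to measure distances, and no dual objective that decreases. The new ingredient is an estimate of the constraint residual over successive doublings of the accumulated step (Steps 3 and 4 below).

We write $N_C$, $P_C$ and $\iota_C$ for the normal cone, the projection and the indicator function of a closed convex set $C$. The resolvent and the Yosida approximation of $T$ are $J_\lambda^T=(I+\lambda T)^{-1}$ and $T_\lambda=(I-J^T_\lambda)/\lambda$. We use the following standard facts [4].

- A maximal monotone operator has a weakly-strongly sequentially closed graph, and its domain has convex closure. It is locally bounded in the interior of its domain. If it is strongly monotone, its inverse is single-valued, everywhere defined and Lipschitz.
- The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.
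- For $v\in E$, the operator $BT_1(B^*\cdot-v)$ is maximal monotone if $B^*x-v\in\operatorname{int}\operatorname{dom}T_1$ for some $x$.
- The set $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$.

The *gap vector* $\delta$ is the element of least norm of the closed convex set
$$\Delta=\overline{B^*(\operatorname{dom}A)-\operatorname{dom}T}.$$
Under (H), $\Delta$ is also the closure of $B^*(\operatorname{dom}f)-\operatorname{dom}\phi$. We say that the gap is *attained* if $\delta\in B^*(\operatorname{dom}f)-\operatorname{dom}\phi$, that is, if the function
$$h(x)=f(x)+\phi(B^*x-\delta)$$
is proper. Borrowing a term of Chiche and Gilbert [8], we call
$$g\in A_1u+BT_1(B^*u-\delta)+\partial h(u)\tag{1.2}$$
the *closest feasible* variational inequality.

If $B^*(\operatorname{dom}f)$ meets $\operatorname{dom}\phi$, then $\delta=0$ and the gap is attained. If moreover $f=0$, $T_1=0$ and $A$ is single-valued, (1.2) reads
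$$\langle Au-g,x-u\rangle+\phi(B^*x)-\phi(B^*u)\ge0\qquad\forall x\in V .$$

## 2 The main result

We consider the algorithm of [13], allowing its parameter $\lambda_n>0$ to vary. From any $y_0\in E$, set

$$\begin{cases}u_n=A^{-1}(g-By_n),\\ y_{n+1}=T_{\lambda_n}(B^*u_n+\lambda_ny_n).\end{cases}\tag{2.1}$$

Put $\gamma_n=1/\lambda_n$ and $\tau_n=\sum_{k<n}\gamma_k$. We assume throughout:

**(S)** $\bar\gamma:=\sup_n\gamma_n<2\alpha/\|B\|^2$, and at least one of the following holds:

- (S1) $\inf_n\gamma_n>0$;
- (S2) $T=\partial\phi$ for a proper convex lower semicontinuous $\phi$, and $\sum_n\gamma_n=\infty$. In this case we take $T_1=0$ in (H).

Every constant step allowed in [13] satisfies (S). Define
$$c=2\alpha-\bar\gamma\|B\|^2>0,\qquad w_{n+1}=J^T_{\lambda_n}(B^*u_n+\lambda_ny_n),$$
$$d_n=B^*u_n-w_{n+1},\qquad \rho_n=\|d_n\|^2-\|\delta\|^2 .$$
Then (2.1) becomes
$$g-By_n\in Au_n,\qquad y_{n+1}\in Tw_{n+1},\qquad y_{n+1}=y_n+\gamma_nd_n.\tag{2.2}$$

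We have $\langle\delta,v-\delta\rangle\ge0$ for every $v\in\Delta$. Taking $v=d_n$ gives
$$\langle\delta,d_n-\delta\rangle\ge0,\qquad \|d_n-\delta\|^2\le\rho_n\le2\langle d_n-\delta,d_n\rangle.\tag{2.3}$$
If $u\in\overline{\operatorname{dom}A}$, $w\in\overline{\operatorname{dom}T}$ and $B^*u-w=\delta$, the choices $v=B^*u_n-w$ and $v=B^*u-w_{n+1}$ give
$$\langle B\delta,u_n-u\rangle\ge0,\qquad\langle\delta,w_{n+1}-w\rangle\le0.\tag{2.4}$$

We need three lemmas. The first is the basic estimate of [13], written for an arbitrary comparison point.

**Lemma 2.1** *Let $x\in V$, $w,z\in E$ and $z'=z+\gamma_n(B^*x-w)$. Then*
$$\|y_{n+1}-z'\|^2+\gamma_n^2\|w_{n+1}-w\|^2+\gamma_n\big(c\|u_n-x\|^2+2\Gamma\big)\le\|y_n-z\|^2,$$
*where*
$$\Gamma=\langle y_{n+1}-z',w_{n+1}-w\rangle+\langle B(z-y_n),u_n-x\rangle-\alpha\|u_n-x\|^2.$$

**Proof.** Take squared norms in
$$(y_{n+1}-z')+\gamma_n(w_{n+1}-w)=(y_n-z)+\gamma_nB^*(u_n-x)$$
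and use $\gamma_n\|B\|^2\le2\alpha-c$. ∎

**Lemma 2.2** *The sequence $(\rho_n)$ is nonincreasing, and*
$$c\sum_{k\ge n}\lambda_k\|u_{k+1}-u_k\|^2\le\rho_n,\qquad\sum_{k>n}\|w_{k+1}-w_k\|^2\le\rho_n.\tag{2.5}$$
*Moreover, the numbers*
$$\beta_k=\langle B(y_k-y_{k+1}),u_{k+1}-u_k\rangle\quad(k\ge0),\qquad\omega_k=\langle y_{k+1}-y_k,w_{k+1}-w_k\rangle\quad(k\ge1)$$
*are nonnegative and summable.*

**Proof.** By (2.2), $\omega_k\ge0$ and $\beta_k\ge\alpha\|u_{k+1}-u_k\|^2$. Taking squared norms in
$$d_{k+1}+(w_{k+2}-w_{k+1})=d_k+B^*(u_{k+1}-u_k),$$
we obtain
$$\rho_k-\rho_{k+1}=\|w_{k+2}-w_{k+1}\|^2+2\lambda_{k+1}\omega_{k+1}+\big[2\lambda_k\beta_k-\|B^*(u_{k+1}-u_k)\|^2\big].$$
The bracket is at least $c\lambda_k\beta_k/\alpha\ge c\lambda_k\|u_{k+1}-u_k\|^2$. Sum over $k$, using $\rho_k\ge0$ and $\lambda_k\ge1/\bar\gamma$. ∎

**Lemma 2.3** *The sequence $(d_n)$ converges strongly to $\delta$.*

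**Proof.** Let $\ell=\lim\|d_n\|$. By (2.3), it suffices to show that $\ell\le\|\delta\|$.

Consider a second trajectory with the same steps, marked by primes. We claim that $\ell\le\ell'$. Put $e_k=y_k-y_k'$. In Lemma 2.1 with $(x,w,z)=(u'_n,w'_{n+1},y'_n)$ we have $\Gamma\ge0$. Hence $(e_k)$ is bounded and
$$\sum_k\big(\gamma_k^2\|w_{k+1}-w'_{k+1}\|^2+c\gamma_k\|u_k-u_k'\|^2\big)<\infty.\tag{2.6}$$
Under (S1), this gives $d_k-d_k'\to0$, which proves the claim.

Under (S2), let $\psi=\phi^*$. For $k\ge1$ we have $w_k\in\partial\psi(y_k)$ and $w'_k\in\partial\psi(y'_k)$, so
$$\gamma_k\|d_k\|^2\le\langle B^*u_k,y_{k+1}-y_k\rangle+\psi(y_k)-\psi(y_{k+1}),$$
$$\gamma_k\|d'_k\|^2\ge\langle B^*u'_k,y'_{k+1}-y'_k\rangle+\psi(y'_k)-\psi(y'_{k+1})-\omega_k'.$$
Set $\Theta_k=\psi(y_k)-\psi(y'_k)-\langle B^*u'_{k-1},e_k\rangle$. Since $\Theta_k\ge-\langle d'_{k-1},e_k\rangle$, this sequence is bounded below. Subtracting the two inequalities gives
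$$\gamma_k(\|d_k\|^2-\|d_k'\|^2)\le\Theta_k-\Theta_{k+1}+\omega'_k+\gamma_k\langle B^*(u_k-u_k'),d_k\rangle+\langle B^*(u'_{k-1}-u'_k),e_k\rangle .$$
By Lemma 2.2, (2.6) and the Cauchy–Schwarz inequality, the sum of the right-hand sides over $1\le k<n$ is at most $O(\sqrt{\tau_n})$. Dividing by $\tau_n\to\infty$ proves the claim.

We now choose the second trajectory. For $\mu>0$, let $x_\mu$ solve $g\in Ax_\mu+BT_\mu(B^*x_\mu)$. Put $z_\mu=T_\mu(B^*x_\mu)$, so that $z_\mu\in T(B^*x_\mu-\mu z_\mu)$. Start from $y_0'=z_\mu$. Then $u_0'=x_\mu$, and monotonicity of $T$ gives $\langle d_0',\mu z_\mu-d_0'\rangle\ge0$. Therefore
$$\ell\le\ell'\le\|d_0'\|\le\mu\|z_\mu\|.$$

Fix $x\in\operatorname{dom}A$, $w\in\operatorname{dom}T$ and $z\in Tw$. Put $\sigma=B^*x-w$ and choose $r$ with $g-Bz-r\in Ax$. Adding the monotonicity inequalities for $A$ and $T$ yields
$$\langle z_\mu-z,\sigma-\mu z_\mu\rangle\ge\alpha\|x_\mu-x\|^2-\langle r,x_\mu-x\rangle\ge-\frac{\|r\|^2}{4\alpha}.$$
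Multiplying by $\mu$ shows that $\limsup_{\mu\to0}\mu\|z_\mu\|\le\|\sigma\|$. Such vectors $\sigma$ are dense in $\Delta$, so $\ell\le\|\delta\|$. ∎

Part (a) of the following theorem contains Theorem 2.1 of [13]. For constant steps it is essentially known [1, 14, 15]. Part (b) is our contribution.

**Theorem 2.1** *Let $A,T$ be maximal monotone, let $A$ be $\alpha$-strongly monotone, and assume (S).*

*(a) If $g\in Au+BT(B^*u-\delta)$ has a solution $u$, then $u_n\to u$ strongly. If (1.1) has a solution, then $\delta=0$ and $(y_n)$ converges weakly to a multiplier. If (1.1) has no solution, then $\|y_n\|\to\infty$.*

*(b) Assume (H). Then the following alternative holds for every $g$ and $y_0$.*

*(i) If the gap is attained, then (1.2) has a unique solution $u$, and*
$$u_n\to u,\qquad w_n\to w:=B^*u-\delta\qquad\text{strongly}.$$
*Furthermore, $f(u_n)\to f(u)$, $\phi(w_n)\to\phi(w)$, and*
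$$\|d_n-\delta\|=O(\tau_n^{-1/2}),\qquad\|y_n-\tau_n\delta\|=o(\tau_n^{1/2}).$$

*(ii) If the gap is not attained, then $\max\{\|u_n\|,f(u_n),\phi(w_{n+1})\}\to+\infty$.*

**Proof.** Put $Y_n=y_n-\tau_n\delta$. Since $Y_{n+1}-Y_n=\gamma_n(d_n-\delta)$, every $z\in E$ satisfies
$$\|Y_n-z\|^2-\|Y_{n+1}-z\|^2\le2\gamma_n\|Y_n-z\|\,\|d_n-\delta\|.\tag{2.7}$$
Removing the drift in this way is a familiar device for inconsistent problems [5, 14].

*Proof of (a).* Let $w=B^*u-\delta$, $z\in Tw$ and $g-Bz\in Au$. Apply Lemma 2.1 to $(u,w,z+\tau_n\delta)$. Monotonicity and (2.4) give $\Gamma\ge0$, so $\|Y_n-z\|$ is nonincreasing. By (2.7) and Lemma 2.3,
$$c\|u_n-u\|^2\le2\|Y_0-z\|\,\|d_n-\delta\|\to0 .$$

Next, with no solvability assumption, suppose that a subsequence of $(y_n)$ converges weakly to $y$. Lemma 2.3 gives $y_n/\tau_n\to\delta$, so $\delta=0$. The multipliers are the zeros of the maximal monotone operator $\mathcal M=T^{-1}-B^*A^{-1}(g-B\,\cdot)$. By (2.5),
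$$\mathcal My_n\ni w_n-B^*u_n=-d_{n-1}-B^*(u_n-u_{n-1})\to0 .$$
Hence $y$ is a multiplier. Consequently, if (1.1) has no solution, then $\|y_n\|\to\infty$. If it has a solution, then $\delta=0$ and $\|y_n-z\|$ is nonincreasing for every multiplier $z$. Opial's lemma then gives weak convergence.

*Proof of (b)(ii).* Suppose that the maximum stays bounded along a subsequence. Along a further subsequence, $u_n\rightharpoonup x$, and $w_{n+1}\rightharpoonup B^*x-\delta$ by Lemma 2.3. Weak lower semicontinuity gives $h(x)<\infty$, so the gap is attained.

*Proof of (b)(i).* The nonempty set $\operatorname{dom}\partial h$ lies in the interior of the domains of $A_1$ and of $BT_1(B^*\cdot-\delta)$. Thus the operator in (1.2) is maximal monotone and strongly monotone, and (1.2) has a unique solution $u$. Fix $a\in A_1u$ and $t\in T_1w$ such that
$$s:=g-a-Bt\in\partial h(u).$$

By (2.2), we can write
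$$g-By_n=\xi_n+a_n,\qquad \xi_n\in\partial f(u_n),\quad a_n\in A_1u_n\qquad(n\ge0),$$
$$y_n=\eta_n+t_n,\qquad\eta_n\in\partial\phi(w_n),\quad t_n\in T_1w_n\qquad(n\ge1).$$
Put $p_n=u_n-u$ and $q_n=w_n-w$, so that $d_n-\delta=B^*p_n-q_{n+1}$. Define
$$U_n=\big[f(u)-f(u_n)+\langle\xi_n,p_n\rangle\big]+\langle a_n-a,p_n\rangle,$$
$$W_n=\big[\phi(w)-\phi(w_n)+\langle\eta_n,q_n\rangle\big]+\langle t_n-t,q_n\rangle,$$
$$S_n=U_n+W_{n+1},\qquad D_n=\sqrt{\tau_n\rho_n}.$$
Both brackets are nonnegative. Hence $W_n\ge0$ and $S_n\ge U_n\ge\alpha\|p_n\|^2$. We shall prove that $(D_n)$ is bounded and that $S_n\to0$. The letter $K$ denotes constants independent of the indices.

**Step 1.** We show that
$$\|Y_n\|=o(\sqrt{\tau_n}),\qquad S_n=o(1+D_n).\tag{2.8}$$

For each $\varepsilon>0$ there exist $\xi\in V$ and $\eta\in E$ such that
$$f\ge f(u)+\langle\xi,\cdot-u\rangle-\varepsilon,\qquad\phi\ge\phi(w)+\langle\eta,\cdot-w\rangle-\varepsilon,\qquad\|s-\xi-B\eta\|\le\varepsilon.\tag{2.9}$$
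This is the calculus rule of Hiriart-Urruty and Phelps [12], whose proof we recall. The convex function
$$\Psi(v)=\inf\{f^*(\xi)+\phi^*(\eta)+\langle\eta,\delta\rangle:\ \xi+B\eta=v\}$$
has the proper conjugate $h$, so its lower semicontinuous envelope is $h^*$. There are therefore $\xi^j,\eta^j$ with $\xi^j+B\eta^j\to s$ and
$$f^*(\xi^j)+\phi^*(\eta^j)+\langle\eta^j,\delta\rangle\to h^*(s)=\langle s,u\rangle-h(u).$$
The nonnegative numbers $f(u)+f^*(\xi^j)-\langle\xi^j,u\rangle$ and $\phi(w)+\phi^*(\eta^j)-\langle\eta^j,w\rangle$ then have a sum tending to zero. This proves (2.9).

Put $z=t+\eta$ and $r=s-\xi-B\eta$, and apply Lemma 2.1 to $(u,w,z+\tau_n\delta)$. We have
$$B(z+\tau_n\delta-y_n)=(\xi_n-\xi)+(a_n-a)-r+\tau_nB\delta,$$
$$y_{n+1}-z-\tau_{n+1}\delta=(\eta_{n+1}-\eta)+(t_{n+1}-t)-\tau_{n+1}\delta .$$
By (2.4) and (2.9),
$$\Gamma\ge S_n-\alpha\|p_n\|^2-2\varepsilon-\varepsilon\|p_n\|.$$
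Let $\kappa=c/(2\alpha)\le1$ and $\varepsilon'=4\varepsilon+2\varepsilon^2/c$. Young's inequality gives
$$c\|p_n\|^2+2\Gamma\ge\tfrac c2\|p_n\|^2+2(S_n-\alpha\|p_n\|^2)-\varepsilon'\ge\kappa S_n-\varepsilon'.$$
Thus
$$\|Y_{n+1}-z\|^2+\kappa\gamma_nS_n\le\|Y_n-z\|^2+\gamma_n\varepsilon'.\tag{2.10}$$
Summing yields $\limsup\|Y_n\|^2/\tau_n\le\varepsilon'$. Since $\varepsilon$ is arbitrary, the first assertion of (2.8) follows.

By (2.10), (2.7) and (2.3),
$$\kappa S_n\le2D_n\frac{\|Y_n-z\|}{\sqrt{\tau_n}}+\varepsilon'.$$
Hence $\limsup S_n/(1+D_n)\le\varepsilon'/\kappa$. Neither $S_n$ nor $D_n$ depends on $\varepsilon$, so the second assertion follows too.

**Step 2.** We show that
$$\|a_n-a\|+\|t_{n+1}-t\|\le K(1+S_n).\tag{2.11}$$

Since $u\in\operatorname{int}\operatorname{dom}A_1$, there are $r_0,K_0>0$ such that, for each unit vector $v$, some $a'\in A_1(u+r_0v)$ satisfies $\|a'-a\|\le K_0$. From $\langle a_n-a',p_n-r_0v\rangle\ge0$ we obtain
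$$r_0\langle a_n-a,v\rangle\le\langle a_n-a,p_n\rangle+K_0(\|p_n\|+r_0).$$
Take the supremum over $v$ and use $\alpha\|p_n\|^2\le\langle a_n-a,p_n\rangle\le S_n$. This bounds $\|a_n-a\|$.

The same argument applies to $T_1$ at $w$, because $\langle t_{n+1}-t,q_{n+1}\rangle\le S_n$ and $\|q_{n+1}\|\le\|B\|\|p_n\|+\sqrt{\rho_0}$.

**Step 3.** We show that, for $k\ge1$,
$$\begin{aligned}\tfrac12\gamma_k\rho_k\le{}&(U_k+W_k)-(U_{k+1}+W_{k+1})+\beta_k\\&+\|a_k-a\|\,\|u_{k+1}-u_k\|+\|t_k-t\|\,\|w_{k+1}-w_k\|.\end{aligned}\tag{2.12}$$

By (2.3) and the definition of $\beta_k$,
$$\tfrac12\gamma_k\rho_k\le\langle B^*p_k-q_{k+1},y_{k+1}-y_k\rangle=\beta_k+\langle B(y_{k+1}-y_k),p_{k+1}\rangle+\langle y_k-y_{k+1},q_{k+1}\rangle .$$
Here $B(y_{k+1}-y_k)=(\xi_k-\xi_{k+1})+(a_k-a_{k+1})$. The subgradient inequality at $u_k$ gives
$$\langle\xi_k-\xi_{k+1},p_{k+1}\rangle\le\langle\xi_k,p_k\rangle-\langle\xi_{k+1},p_{k+1}\rangle+f(u_{k+1})-f(u_k).$$
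We also have the identity
$$\langle a_k-a_{k+1},p_{k+1}\rangle=\langle a_k-a,p_k\rangle-\langle a_{k+1}-a,p_{k+1}\rangle+\langle a_k-a,u_{k+1}-u_k\rangle .$$
Adding them, we find
$$\langle B(y_{k+1}-y_k),p_{k+1}\rangle\le U_k-U_{k+1}+\langle a_k-a,u_{k+1}-u_k\rangle .$$
The same computation for $\phi$ and $T_1$ gives
$$\langle y_k-y_{k+1},q_{k+1}\rangle\le W_k-W_{k+1}+\langle t_k-t,w_{k+1}-w_k\rangle,$$
and (2.12) follows.

**Step 4.** We show that $(D_n)$ is bounded.

Take $n$ with $\tau_n\ge2\bar\gamma$, and let $m=m(n)$ be the first index with $\tau_m\ge2\tau_n$. Then
$$\tau_m\le3\tau_n,\qquad\sum_{n<k<m}\gamma_k\ge\tau_n-\bar\gamma\ge\tau_m/6 .$$
Since $(\rho_k)$ is nonincreasing, $D_k\le\sqrt3D_n$ for $n\le k\le m$. So (2.8) implies
$$\bar S_n:=\max_{n\le k\le m}S_k=o(1+D_n).$$

By (2.5) and the Cauchy–Schwarz inequality,
$$\sum_{n<k<m}\|u_{k+1}-u_k\|\le\sqrt{2\tau_n\rho_n/c}\le KD_n .$$
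Under (S1) we have $m-n\le K\tau_n$, so also
$$\sum_{n<k<m}\|w_{k+1}-w_k\|\le\sqrt{(m-n)\rho_n}\le KD_n .$$
Under (S2) this second bound is not needed, since $t_k=t=0$.

Sum (2.12) over $n<k<m$. Use (2.11), the summability of $(\beta_k)$, and the inequalities $U_m+W_m\ge0$ and $U_{n+1}+W_{n+1}\le2\bar S_n$. We obtain
$$\tfrac1{12}D_m^2\le2\bar S_n+K+K(1+\bar S_n)D_n\le K(1+D_n)+o(1)\,(1+D_n)^2 .$$
Hence there are $n_0$ and $K_1$ such that
$$D_{m(n)}^2\le K_1+\tfrac12D_n^2\qquad(n\ge n_0).$$
Thus $(D_n)$ is bounded along the increasing sequence $n_{j+1}=m(n_j)$. Since $D_k\le\sqrt3D_{n_j}$ for $n_j\le k\le n_{j+1}$, the whole sequence is bounded.

**Step 5.** Now (2.8) gives $S_n\to0$, so $u_n\to u$. By (2.3), $\|d_n-\delta\|\le D_n\tau_n^{-1/2}$, and therefore $w_n\to w$.

For the function values, the subgradient inequalities give
$$\begin{aligned}f(u_n)+\phi(w_{n+1})-f(u)-\phi(w)&\le\langle\xi_n,p_n\rangle+\langle\eta_{n+1},q_{n+1}\rangle\\&=\langle g-a_n,p_n\rangle+\langle\gamma_nd_n-t_{n+1},q_{n+1}\rangle-\langle y_n,d_n-\delta\rangle .\end{aligned}$$
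The first two terms of the last line tend to zero by (2.11). By (2.3) and (2.8),
$$-\langle y_n,d_n-\delta\rangle\le-\langle Y_n,d_n-\delta\rangle\le D_n\|Y_n\|\,\tau_n^{-1/2}\to0 .$$
Together with the lower semicontinuity of $f$ and $\phi$, this yields $f(u_n)\to f(u)$ and $\phi(w_n)\to\phi(w)$. ∎

Taking indicator functions gives the announced extension of the theorem of Bauschke and Borwein.

**Corollary 2.1** *Let $C\subset V$ and $Q\subset E$ be nonempty closed convex sets, and let $F:V\to V$ be hemicontinuous and $\alpha$-strongly monotone. Apply (2.1) to $A=F+N_C$ and $T=N_Q$, with $\sup\gamma_n<2\alpha/\|B\|^2$ and $\sum\gamma_n=\infty$. Let $C_0$ be the set of minimizers of $\operatorname{dist}(B^*x,Q)$ over $x\in C$.*

*If $C_0=\emptyset$, then $\|u_n\|\to\infty$. Otherwise $(u_n)$ converges strongly to the unique $u\in C_0$ such that*
$$\langle Fu-g,x-u\rangle\ge0\qquad\forall x\in C_0 .$$

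**Proof.** The operator $F$ is maximal monotone, so (H) and (S2) hold with $f=\iota_C$ and $\phi=\iota_Q$. Since $\delta$ is the only element of least norm in $\Delta$, we have $C_0=\{x\in C:B^*x-\delta\in Q\}$. Thus $h=\iota_{C_0}$, and Theorem 2.1(b) applies. ∎

The next result shows that part (b) does not extend to all maximal monotone operators. It uses the polynomials from Fejér's classical example of a divergent Fourier series [17].

**Proposition 2.1** *Let $\gamma_n\equiv\gamma\in(0,2)$. There exist a Hilbert space $V=E$, a vector $g$, an injective self-adjoint operator $B$ of norm one, and a single-valued linear maximal monotone operator $A$ with $\langle Av,v\rangle=\|v\|^2$ on its domain, such that $(u_n)$ is unbounded for $T=N_{\{0\}}$ and $y_0=0$.*

Here (S) holds with $\alpha=1$. With $f=0$, $A_1=A$, $\phi=\iota_{\{0\}}$ and $T_1=0$, the gap $\delta=0$ is attained and (1.2) has the unique solution $u=0$. The only requirement of (H) that fails is $\operatorname{dom}f\subset\operatorname{int}\operatorname{dom}A_1$.

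**Proof.** Put $\theta=\gamma/2$. For each $n$ with $m=\lfloor\theta n\rfloor\ge1$, let
$$G(\zeta)=\sum_iG_i\zeta^i=b\sum_{j=1}^m\frac{\zeta^{m-j}-\zeta^{m+j}}{j}.$$
The sums $\sum_{j\le m}j^{-1}\sin j\vartheta$ are bounded uniformly in $m$ and $\vartheta$. We can therefore fix $b>0$, independent of $n$, so that $|G|\le1/2$ on the unit circle. The Toeplitz operator $(\mathcal Gx)_i=\sum_jG_jx_{i+j}$ on $\ell^2=\ell^2(\{0,1,\dots\})$ then has norm at most $1/2$.

Give $V_n=\mathbb R\times\ell^2$ the Hilbert norm defined by
$$\|(s,x)\|^2=s^2+\|x\|^2-\|\mathcal Gx\|^2 .$$
With $\tilde x=(s,x_0,x_1,\dots)$, set $\mathcal N(s,x)=((\mathcal G\tilde x)_0,\tilde x)$. Since $\|\mathcal G\tilde x\|^2=(\mathcal G\tilde x)_0^2+\|\mathcal Gx\|^2$, the map $\mathcal N$ is a linear isometry. It has no nonzero fixed point, because $\tilde x=x\in\ell^2$ forces $x=0$ and $s=0$. Thus $R_n=(I-\mathcal N)/2$ is injective and satisfies $\langle v,R_nv\rangle=\|R_nv\|^2$.

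Let $\Pi_\epsilon(s,x)=(\epsilon s,x)$, and let $X_k$ be a binomial variable with parameters $k$ and $\theta$. By induction on $k$,
$$(I-\gamma\Pi_0R_n)^k(1,0)=\big(1,(\mathbb P(X_k>i))_{i\ge0}\big).$$
The first component of $R_n(I-\gamma\Pi_0R_n)^n(1,0)$ is therefore
$$\tfrac12\big(1-\mathbb E[G_0+\dots+G_{X_n}]\big).$$
For every $k\ge0$ we have $G_0+\dots+G_k\ge b\sum_{|k-m|<j\le m}1/j\ge0$. By Chebyshev's inequality, $|X_n-m|\le\sqrt n+1$ with probability at least $3/4$. Hence
$$\mathbb E[G_0+\dots+G_{X_n}]\ge\frac{3b}4\sum_{\sqrt n+1<j\le m}\frac1j\to\infty .$$
By continuity in $\epsilon$, we can choose $\epsilon_n\in(0,1]$ such that $\|R_n(I-\gamma\Pi_{\epsilon_n}R_n)^n\|\to\infty$.

Take $V=E=\bigoplus V_n$, $R=\bigoplus R_n$, $B=\bigoplus\Pi_{\epsilon_n}^{1/2}$ and $A=R^{-1}$. Since $R$ is bounded, injective and monotone, $A$ has the stated properties, and so does $B$. Algorithm (2.1) gives
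$$u_n=R(I-\gamma B^2R)^ng .$$
The norms of these operators tend to infinity. The uniform boundedness principle provides a vector $g$ for which $(u_n)$ is unbounded. ∎

## 3 Application to image restoration

Let $V$ be $\mathbb R^N$ or $L^2(\Omega)$ with $\Omega$ bounded, and let $C=\{x\in V:0\le x\le1\}$. Suppose that an image is observed through a nonzero bounded linear operator $M$. Let $Q$ be the closed ball centred at the data whose radius is an estimate $\nu\ge0$ of the noise level. If $\nu$ is too small, $M(C)$ may miss $Q$. Even when they meet, a multiplier need not exist.

Let $L$ be a bounded linear analysis operator and $\varphi$ a finite continuous convex penalty. In the discrete case, $\varphi$ may be either of the weighted norms used in [13, Section 3]. Let $\mathcal D:V\to V$ be a nonexpansive denoiser, not necessarily a gradient, with weight $\vartheta\ge0$. For a reference image $g$, take
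$$A_1=I+\vartheta(I-\mathcal D),\qquad f=\iota_C,\qquad T_1=0,$$
$$B^*x=(Lx,Mx),\qquad\phi(v^1,v^2)=\varphi(v^1)+\iota_Q(v^2).$$
Then (H) holds with $\alpha=1$, and (2.1) becomes

$$\begin{cases}u_n=P_C\Big(\dfrac{g-L^*y_n^1-M^*y_n^2+\vartheta\mathcal Du_n}{1+\vartheta}\Big),\\[2mm] y^1_{n+1}=\gamma_n(I-\operatorname{prox}_{\lambda_n\varphi})(Lu_n+\lambda_ny_n^1),\\[1mm] y^2_{n+1}=\gamma_n(I-P_Q)(Mu_n+\lambda_ny_n^2).\end{cases}\tag{3.1}$$

The first line defines $u_n$ as the fixed point of a strict contraction, and it is explicit when $\vartheta=0$.

The set $M(C)-Q$ is weakly compact, so the gap is always attained. Let $C_0$ be the set of minimizers of $\operatorname{dist}(Mx,Q)$ over $C$. Assume that
$$\sup_n\gamma_n<\frac2{\|L^*L+M^*M\|},\qquad\sum_n\gamma_n=\infty .$$
By Theorem 2.1, for all data and every $\nu\ge0$, the sequence $(u_n)$ converges strongly to the unique $u\in C_0$ satisfying
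$$\langle u-g+\vartheta(u-\mathcal Du),x-u\rangle+\varphi(Lx)-\varphi(Lu)\ge0\qquad\forall x\in C_0 .$$
Moreover, $\|d_n\|$ decreases to the distance between $M(C)$ and $Q$. This distance is the least amount by which $\nu$ must be increased to make the constraints compatible.

**Remark 3.1** Neither of the two step conditions used here can be omitted from Theorem 2.1. For $V=E=\mathbb R$, $A=B=I$, $T=N_{\{0\}}$, $g=1$ and $y_0=0$, we have $u_n=\prod_{k<n}(1-\gamma_k)$. This does not tend to the solution $0$ if $\gamma_k\equiv2$, or if $\gamma_k<1$ and $\sum\gamma_k<\infty$. We have not determined whether the domain condition on $T_1$ in (H) can be removed.
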